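\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dbC}{\mathbb{C}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

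\begin{document}

\title{\bf Hautus Criteria for Backward-Structured Mean-Field SDEs:\\
A Short Proof without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
For backward-structured linear mean-field SDEs with constant coefficients and
one-dimensional Brownian noise, Sun, Yuan, and Zuo characterized exact
controllability by two Hautus criteria, one for the initial time zero and one for
positive initial times. We give a short proof of both theorems, with all their
equivalent conditions. Using explicit trajectories that are affine in a Brownian
increment, we show that a state can be steered to zero exactly when its mean and
its centered part lie in two invariant subspaces. The condition on
positive-semidefinite eigenmatrices then comes from a pole of a rational matrix
function. The proof needs no adjoint equation, Gramian, observability inequality,
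or Krein--Rutman theorem. Beyond basic It\^o calculus, it uses only the
well-posedness of linear BSDEs and the deterministic Kalman--Hautus test.

\medskip
\noindent{\bf Key words.}
Mean-field SDEs, exact controllability, null-controllable states, invariant
subspaces, Hautus criteria.

\medskip
\noindent{\bf MSC codes.} 93B05, 93E03, 60H10.

\section{Introduction}\label{sec:intro}

Let $W$ be a one-dimensional standard Brownian motion on a complete probability
space $(\Omega,\sF,\mathbb{P})$, with augmented natural filtration
$\dbF=\{\sF_t\}_{t\ges0}$. We write $L^2_{\sF_t}(\Omega;\R^n)$ for the
square-integrable $\sF_t$-measurable random vectors and $L^2_{\dbF}(t,T;\R^m)$
for the square-integrable progressively measurable processes. Given constant
matrices $A,\bar A,C,\bar C\in\R^{n\times n}$ and $B,\bar B\in\R^{n\times m}$,
we study the mean-field stochastic differential equation (SDE)
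\begin{equation}\label{eq:system}
\left\{\begin{aligned}
dX&=\big[AX+\bar A\E X+Bu+\bar B\E u+Cz+\bar C\E z\big]ds+z\,dW,
\quad s\in[t,T],\\
X(t)&=\eta,
\end{aligned}\right.
\end{equation}
where $0\les t<T<\infty$ and the control is the pair
$(u,z)\in L^2_{\dbF}(t,T;\R^m)\times L^2_{\dbF}(t,T;\R^n)$.
A control \emph{steers} $\eta$ to $\xi$ if the solution satisfies $X(T)=\xi$ a.s.
The system is \emph{exactly controllable} on $[t,T]$ if each
$\eta\in L^2_{\sF_t}(\Omega;\R^n)$ can be steered to each
$\xi\in L^2_{\sF_T}(\Omega;\R^n)$.

\medskip

For ordinary differential equations, controllability is decided by Kalman's rank
condition or by the eigenvector test of Hautus \cite{hautus}. For
\eqref{eq:system} without mean-field terms, Peng \cite{peng} found the rank
condition by means of backward SDEs (BSDEs). Sun \cite{sun} turned it into a test
on the positive-semidefinite eigenmatrices of the operator
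\begin{equation}\label{eq:L}
\cL(M)\equiv\cL_{(-A,C)}(M)\deq-MA-A^\top M+C^\top MC
\end{equation}
on symmetric matrices. Tests of this kind for stochastic detectability and
observability appear in Damm \cite{damm} and Damm and Redmann
\cite{damm-redmann}. Buckdahn, Quincampoix, and Tessitore \cite{bqt} and Goreac
\cite{goreac} described approximate controllability through invariant subspaces
for the adjoint equation. L\"u and Wang \cite{lu-wang} recently extended that
description to exact null controllability and exact controllability, with
multidimensional noise and no mean-field terms. In the mean-field case with
initial time zero, Yu \cite{yu} gave Gramian and rank criteria, and An, Gao, and
Wang \cite{an-gao-wang} gave a criterion in terms of Riccati equations.

\medskip

The theorems considered here are due to Sun, Yuan, and Zuo
\cite[Theorems 2.11 and 3.8]{syz}. They give Hautus criteria for
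\eqref{eq:system} and show that the criterion for $t>0$ is strictly stronger than
the one for $t=0$. The proof in \cite{syz} is by duality. For $t=0$ it uses a
stochastic fundamental matrix, its Gramian, and a dual system of dimension $2n$.
For $t>0$ it adds a second Gramian and an observability inequality for a
mean-field BSDE. It also imports the eigenmatrix test from \cite{sun}, where the
argument draws on Peng's theorem, mean-square stability, and the Krein--Rutman
theorem.

\medskip

Our aim is to prove both theorems directly from the state equation. Put
$$
\hA\deq A+\bar A,\qquad \hB\deq B+\bar B,\qquad \hC\deq C+\bar C,
$$
and define two subspaces of $\R^n$:
\begin{equation}\label{eq:UV}
\begin{aligned}
V&\deq\text{the smallest subspace with } AV+\im B+CV\subseteq V,\\
U&\deq\text{the smallest subspace with } \hA U+\im\hB+\hC V\subseteq U.
\end{aligned}
\end{equation}
The argument has three parts.

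\medskip

(i) On every interval $[t,T]$, a state $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ can be
steered to zero if and only if
$$
\E\eta\in U\qquad\text{and}\qquad \eta-\E\eta\in V\quad\text{a.s.};
$$
see Theorem \ref{thm:null}. The main step is Lemma \ref{lem:sufficient}. We place
a short explicit trajectory in front of one that ends at zero and let the length
of the short piece tend to zero. This shows that the directions which can be
steered to zero satisfy the inclusions in \eqref{eq:UV}. The limit is taken in a
subspace of $\R^n$, so no estimate on the controls is required.

\medskip

(ii) It follows that exact controllability means $U=\R^n$ when $t=0$, and
$U=V=\R^n$ when $t>0$. Since $U$ is the reachable subspace of a deterministic
pair, the classical test gives the zero-time criterion, Theorem \ref{thm:zero}.

\medskip

(iii) The condition $V=\R^n$ is equivalent to the eigenmatrix test. We prove this
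in Proposition \ref{prop:eigen} by linear algebra and the intermediate value
theorem, and obtain the positive-time criterion, Theorem \ref{thm:positive}.

\medskip

Several ingredients are not new. The spaces $U$ and $V$ are the spaces $U_{2n-1}$
and $V_{n-1}$ of \cite{syz}. Identifying a reachable set as a minimal invariant
subspace is the viewpoint of deterministic geometric control \cite{wonham}. The
passage from null to exact controllability through a BSDE is standard
\cite{peng,yu,syz}. Proposition \ref{prop:eigen} is the algebraic content of
Sun's criterion \cite[Theorem 3.12]{sun}. One direction is a known
kernel-invariance argument; compare \cite[Lemma 10]{lu-wang}. The other belongs
to the Perron--Frobenius theory of cross-positive maps \cite{sv}, and we prove it
by the classical device of taking the leading coefficient of a resolvent at a
pole \cite[Chapter I]{schaefer}. Our contribution is the direct argument in (i),
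which replaces duality at all initial times at once. The auxiliary Gramian and
operator characterizations in \cite{syz} are not part of the two theorems, and we
neither use nor reprove them.

\medskip

Section \ref{sec:zero} determines the null-controllable states and proves the
zero-time criterion. Section \ref{sec:positive} proves the positive-time
criterion. Section \ref{sec:relations} records the consequences for the systems
without mean-field terms.

\section{Null-Controllable States and the Zero Initial Time}\label{sec:zero}

We denote by $\dbS^n$ the space of real symmetric $n\times n$ matrices, by
$\sigma(M)$ the spectrum of $M$, and by $\Pi$ the orthogonal projection of $\R^n$
onto $V^\perp$. A random variable is \emph{centered} if its mean is zero.

A \emph{trajectory} on an interval is a triple $(X,u,z)$ that satisfies the
differential equation in \eqref{eq:system} there, where $(u,z)$ is a control and
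$X$ is continuous and adapted with $\E\sup_s|X(s)|^2<\infty$. The trajectories on
a given interval form a vector space. Trajectories on adjacent intervals can be
concatenated if their states agree at the common endpoint.

We use two classical results.

\begin{enumerate}[(F1)]
\item (Pardoux and Peng \cite{pp}.) Let $M,N\in\R^{n\times n}$,
$f\in L^2_{\dbF}(t,T;\R^n)$, and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$. The BSDE
$$
dY=(MY+NZ+f)ds+Z\,dW,\qquad Y(T)=\xi,
$$
has exactly one solution on $[t,T]$ such that $Y$ is continuous and adapted,
$\E\sup_s|Y(s)|^2<\infty$, and $Z\in L^2_{\dbF}(t,T;\R^n)$.

\item (Kalman--Hautus test \cite{hautus,wonham}.) Let $M\in\R^{n\times n}$ and
$N\in\R^{n\times k}$. Controllability of the pair $[M,N]$, that is, of
$\dot x=Mx+Nu$, is equivalent to each of the following: the smallest
$M$-invariant subspace containing $\im N$ is $\R^n$; no complex eigenvector $x$
of $M^\top$ satisfies $N^\top x=0$; $\rank(\lambda I_n-M,N)=n$ for all
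$\lambda\in\sigma(M)$.
\end{enumerate}

\subsection{Null-controllable states and transferability}

Fix $T>0$. For $0\les t<T$, let $\cN(t)$ be the set of
$\eta\in L^2_{\sF_t}(\Omega;\R^n)$ that can be steered to zero on $[t,T]$. It is
a linear subspace. The first lemma bounds it from above.

\begin{lemma}\label{lem:necessary}
If $\eta\in\cN(t)$, then $\E\eta\in U$ and $\eta-\E\eta\in V$ a.s.
\end{lemma}

\begin{proof}
Let $(X,u,z)$ be a trajectory with $X(t)=\eta$ and $X(T)=0$. By \eqref{eq:UV}, we
have $\Pi A=\Pi A\Pi$, $\Pi C=\Pi C\Pi$, and $\Pi B=0$. Hence
$(Y,Z)=(\Pi X,\Pi z)$ solves
$$
dY=(\Pi AY+\Pi CZ+f)ds+Z\,dW,\qquad Y(T)=0,
$$
where $f=\Pi(\bar A\E X+\bar B\E u+\bar C\E z)$ is deterministic. This BSDE is
also solved by $(y,0)$, where $\dot y=\Pi Ay+f$ and $y(T)=0$. By uniqueness in
(F1), $\Pi X$ is deterministic and $\Pi z=0$. Thus $\eta-\E\eta\in V$ a.s., and
$\E z(s)\in V$ for almost every $s$. Taking expectations in \eqref{eq:system} and
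solving backward from $\E X(T)=0$, we get
$$
\E\eta=-\int_t^Te^{(t-s)\hA}\big[\hB\,\E u(s)+\hC\,\E z(s)\big]ds.
$$
The integrand lies in $U$ by \eqref{eq:UV}, so $\E\eta\in U$.
\end{proof}

The next lemma gives the matching lower bound and is the core of the paper.

\begin{lemma}\label{lem:sufficient}
For every $t\in[0,T)$, the space $\cN(t)$ contains $U$, and it contains
$\theta v$ whenever $v\in V$ and $\theta\in L^2_{\sF_t}(\Omega;\R)$ is centered.
\end{lemma}

\begin{proof}
Consider the following subspaces of $\R^n$:
\begin{align*}
\cU(t)&\deq\{v: v\in\cN(t)\}, &
\cU&\deq\bigcap_{0\les t<T}\cU(t),\\
\cV(t)&\deq\{v:\theta v\in\cN(t)\text{ for all centered }
\theta\in L^2_{\sF_t}(\Omega;\R)\}, &
\cV&\deq\bigcap_{0\les t<T}\cV(t).
\end{align*}
It suffices to prove
\begin{equation}\label{eq:closure}
A\cV+\im B+C\cV\subseteq\cV,\qquad \hA\,\cU+\im\hB+\hC\cV\subseteq\cU.
\end{equation}
Indeed, by the minimality in \eqref{eq:UV}, the first inclusion gives
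$V\subseteq\cV$, and the second then gives $U\subseteq\cU$.

Take $0\les t<\tau<T$, $b\in\R^m$, and $w\in\cV$. On $[t,\tau]$, put
$\beta(s)=W(s)-W(t)$ and $y(s)=e^{(s-\tau)A}w$. The product rule gives
\begin{equation}\label{eq:product}
d(\beta y)=A(\beta y)\,ds+y\,dW.
\end{equation}

\emph{The first inclusion.} Let $v\in\cV$, and let $x$ solve the ordinary
differential equation
$$
\dot x=Ax+Bb+Cy,\qquad x(\tau)=v.
$$
For a centered $\theta\in L^2_{\sF_t}(\Omega;\R)$, set
$$
X=\theta(x+\beta y),\qquad u=\theta b,\qquad z=\theta y.
$$
Since $\beta$ is independent of $\sF_t$, these processes are square-integrable
and centered. The mean-field terms therefore vanish, and \eqref{eq:product} shows
that $(X,u,z)$ is a trajectory on $[t,\tau]$. It starts at $\theta x(t)$ and ends
at
$$
\theta v+\theta\beta(\tau)w.
$$
This endpoint belongs to $\cN(\tau)$, because $v,w\in\cV(\tau)$ and both $\theta$
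and $\theta\beta(\tau)$ are centered elements of $L^2_{\sF_\tau}(\Omega;\R)$. By
concatenation, $\theta x(t)\in\cN(t)$. As $x$ does not depend on $\theta$, this
means $x(t)\in\cV(t)$. Also $v\in\cV(t)$, and so
$$
\cV(t)\ni\frac{v-x(t)}{\tau-t}
=\frac1{\tau-t}\int_t^\tau(Ax+Bb+Cy)\,ds
\longrightarrow Av+Bb+Cw\qquad\text{as }\tau\downarrow t.
$$
The convergence holds because $(x(s),y(s))$ is a fixed continuous function of
$s-\tau$, equal to $(v,w)$ at $s=\tau$. A subspace of $\R^n$ is closed, so the
limit lies in $\cV(t)$. Since $t$ was arbitrary, it lies in $\cV$.

\emph{The second inclusion.} Let $v\in\cU$, and now let $x$ solve
$$
\dot x=\hA x+\hB b+\hC y,\qquad x(\tau)=v.
$$
Set $X=x+\beta y$, $u=b$, and $z=y$. Then $\E X=x$, and the drift in
\eqref{eq:system} equals $\hA x+\hB b+\hC y+A(\beta y)$. By \eqref{eq:product},
$(X,u,z)$ is a trajectory on $[t,\tau]$ from $x(t)$ to
$v+\beta(\tau)w\in\cN(\tau)$. Hence $x(t)\in\cU(t)$, and the same difference
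quotient gives $\hA v+\hB b+\hC w\in\cU(t)$ for every $t$. This proves
\eqref{eq:closure}.
\end{proof}

We can now decide which initial states can be steered to which targets.

\begin{theorem}\label{thm:null}
Let $0\les t<T<\infty$. Then
\begin{equation}\label{eq:null}
\cN(t)=\big\{\eta\in L^2_{\sF_t}(\Omega;\R^n):
\E\eta\in U,\ \eta-\E\eta\in V\text{ a.s.}\big\}.
\end{equation}
Moreover, each $\xi\in L^2_{\sF_T}(\Omega;\R^n)$ is the terminal state of a
trajectory $(X_\xi,0,Z)$ on $[t,T]$, and $\eta$ can be steered to $\xi$ if and
only if $\eta-X_\xi(t)\in\cN(t)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:necessary} gives one inclusion in \eqref{eq:null}. If $\eta$
belongs to the right-hand side and $v_1,\dots,v_r$ is an orthonormal basis of
$V$, then $\eta=\E\eta+\sum_i\theta_iv_i$ with centered coefficients
$\theta_i=v_i^\top(\eta-\E\eta)$. So $\eta\in\cN(t)$ by Lemma
\ref{lem:sufficient}.

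Given $\xi$, use (F1) to solve $dY=(AY+CZ)ds+Z\,dW$ with $Y(T)=\xi$. Let $\phi$
be the deterministic solution of
$$
\dot\phi=\hA\phi+\bar A\E Y+\bar C\E Z,\qquad\phi(T)=0.
$$
Adding the two equations shows that $(X_\xi,0,Z)$, with $X_\xi=Y+\phi$, is a
trajectory ending at $\xi$. Subtracting it maps the trajectories from $\eta$ to
$\xi$ onto the trajectories from $\eta-X_\xi(t)$ to zero.
\end{proof}

The dependence on the initial time can be read off from \eqref{eq:null}.

\begin{corollary}\label{cor:dichotomy}
Let $0\les t<T<\infty$. Exact controllability of \eqref{eq:system} on $[t,T]$ is
equivalent to $U=\R^n$ if $t=0$, and to $U=V=\R^n$ if $t>0$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:null}, exact controllability means
$\cN(t)=L^2_{\sF_t}(\Omega;\R^n)$. For $t=0$ every initial state is
deterministic, and this equality reads $U=\R^n$. For $t>0$ it holds if
$U=V=\R^n$. Conversely, if it holds, then \eqref{eq:null} applied to
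$\eta=v+W(t)w$ gives $v\in U$ and $w\in V$ for all $v,w\in\R^n$.
\end{proof}

\subsection{The finite recursion and the zero-time criterion}

The statements in \cite{syz} involve the subspaces defined by $V_0=\im B$,
$U_0=\im\hB$, and
\begin{equation}\label{eq:recursion}
V_{k+1}=AV_k+\im B+CV_k,\qquad U_{k+1}=\hA U_k+\im\hB+\hC V_k.
\end{equation}
The usual dimension count relates them to $U$ and $V$.

\begin{lemma}\label{lem:recursion}
We have $V_{n-1}=V$ and $U_{2n-1}=U$.
\end{lemma}

\begin{proof}
With $U_{-1}=V_{-1}=\{0\}$, the recursion holds for all $k\ges-1$. By induction,
$V_k\subseteq V_{k+1}\subseteq V$ and $U_k\subseteq U_{k+1}\subseteq U$. Each of
the sequences $\{V_k\}$ and $\{(U_k,V_k)\}$ is constant as soon as two
consecutive terms agree. Since $\dim V_k\les n$ and $\dim U_k+\dim V_k\les2n$,
they are constant from $k=n-1$ and from $k=2n-1$ on, respectively. Their final
values satisfy the inclusions in \eqref{eq:UV}, so they equal $V$ and $(U,V)$ by
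minimality.
\end{proof}

This completes the preparation for the first criterion.

\begin{theorem}[{\cite[Theorem 2.11]{syz}}]\label{thm:zero}
Let $T>0$, and let the columns of $P$ be a basis of $V_{n-1}$ (so $P$ has no
columns if $V_{n-1}=\{0\}$). The following are equivalent:
\begin{enumerate}[\rm(i)]
\item \eqref{eq:system} is exactly controllable on $[0,T]$;
\item $U_{2n-1}=\R^n$;
\item $[\hA,(\hB,\hC P)]$ is a controllable pair;
\item if $\lambda\in\dbC$ and $x\in\dbC^n$ satisfy $\hA^{\,\top}x=\lambda x$,
$\hB^\top x=0$, and $P^\top\hC^\top x=0$, then $x=0$;
\item $\rank(\lambda I_n-\hA,\hB,\hC P)=n$ for all $\lambda\in\sigma(\hA)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each statement is equivalent to $U=\R^n$. For (i) this is Corollary
\ref{cor:dichotomy}, and for (ii) it is Lemma \ref{lem:recursion}. Since
$\im P=V$, the space $U$ is the smallest $\hA$-invariant subspace containing
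$\im(\hB,\hC P)$. Hence (F2) covers (iii)--(v).
\end{proof}

\section{Eigenmatrices and Positive Initial Times}\label{sec:positive}

\subsection{The eigenmatrix condition}

It remains to express the condition $V=\R^n$ spectrally. An \emph{eigenmatrix} of
the operator $\cL$ in \eqref{eq:L} is a nonzero $H\in\dbS^n$ with
$\cL(H)=\lambda H$ for some $\lambda$, which is necessarily real. Both directions
of the next proof rest on the following identity, valid for $M\in\dbS^n$:
\begin{equation}\label{eq:kernel}
Mv=0\quad\Longrightarrow\quad v^\top\cL(M)v=(Cv)^\top M(Cv).
\end{equation}

\begin{proposition}\label{prop:eigen}
We have $V\ne\R^n$ if and only if $\cL$ has a positive-semidefinite eigenmatrix
$H$ with $B^\top H=0$.
\end{proposition}

\begin{proof}
Let $H$ be such an eigenmatrix and let $v\in\ker H$. Then $\cL(H)v=0$, so
$(Cv)^\top H(Cv)=0$ by \eqref{eq:kernel}. As $H\ges0$, this gives $HCv=0$, and
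then $0=\cL(H)v=-HAv$. Thus $\ker H$ is invariant under $A$ and $C$. It contains
$\im B$ because $HB=0$. Hence $V\subseteq\ker H\ne\R^n$.

\medskip

Conversely, suppose that $V\ne\R^n$. The space
$\dbS_V\deq\{M\in\dbS^n: V\subseteq\ker M\}$ contains $\Pi$. It is mapped into
itself by $\cL$, since $V$ is invariant under $A$ and $C$. By Cramer's rule on
$\dbS_V$, the equation
\begin{equation}\label{eq:resolvent}
\mu R(\mu)-\cL(R(\mu))=\Pi
\end{equation}
defines an $\dbS_V$-valued rational function $R$ of $\mu\in\R$, and
$\mu R(\mu)\to\Pi$ as $|\mu|\to\infty$. By continuity, \eqref{eq:resolvent} holds
at every $\mu$ that is not a pole of $R$. At these points, define
$$
g(\mu)\deq\min\big\{v^\top R(\mu)v: v\in V^\perp,\ |v|=1\big\}.
$$
The function $g$ is continuous away from the poles, and it has the sign of $\mu$
when $|\mu|$ is large. Since $R(\mu)\in\dbS_V$, the inequality $g(\mu)\ges0$
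implies $R(\mu)\ges0$.

We claim that $g$ has no zero. If $g(\mu)=0$ with minimizer $v$, then
$R(\mu)\ges0$ and hence $R(\mu)v=0$. Now \eqref{eq:resolvent} and
\eqref{eq:kernel} give the contradiction
$$
1=v^\top\Pi v=-(Cv)^\top R(\mu)(Cv)\les0.
$$

By the intermediate value theorem, $R$ therefore has a real pole, and $g>0$ to
the right of its largest real pole $\lambda$. Let $k\ges1$ be the order of this
pole. Then
$$
H\deq\lim_{\mu\downarrow\lambda}(\mu-\lambda)^kR(\mu)
$$
is a nonzero positive-semidefinite element of $\dbS_V$. Multiplying
\eqref{eq:resolvent} by $(\mu-\lambda)^k$ and letting $\mu\downarrow\lambda$
gives $\cL(H)=\lambda H$. Finally, $\im B\subseteq V\subseteq\ker H$ gives
$B^\top H=0$.
\end{proof}

\subsection{The positive-time criterion}

Combining the proposition with Corollary \ref{cor:dichotomy} yields the second
criterion.

\begin{theorem}[{\cite[Theorem 3.8]{syz}}]\label{thm:positive}
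The following are equivalent:
\begin{enumerate}[\rm(i)]
\item \eqref{eq:system} is exactly controllable on $[t,T]$ for all
$0<t<T<\infty$;
\item \eqref{eq:system} is exactly controllable on $[t,T]$ for some
$0<t<T<\infty$;
\item $U_{2n-1}=V_{n-1}=\R^n$;
\item $V_{n-1}=\R^n$, and $[\hA,(\hB,\hC)]$ is a controllable pair;
\item the two conditions below are satisfied:
\begin{enumerate}[\rm(a)]
\item every positive-semidefinite eigenmatrix $H$ of $\cL_{(-A,C)}$ has
$B^\top H\ne0$;
\item if $\lambda\in\dbC$ and $x\in\dbC^n$ satisfy $\hA^{\,\top}x=\lambda x$,
$\hB^\top x=0$, and $\hC^\top x=0$, then $x=0$; equivalently,
$\rank(\lambda I_n-\hA,\hB,\hC)=n$ for all $\lambda\in\sigma(\hA)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{cor:dichotomy} and Lemma \ref{lem:recursion}, each of
(i)--(iii) says that $U=V=\R^n$. When $V=\R^n$, the space $U$ is the smallest
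$\hA$-invariant subspace containing $\im(\hB,\hC)$, so (F2) gives
(iii)$\Leftrightarrow$(iv). Condition (a) is equivalent to $V=\R^n$ by
Proposition \ref{prop:eigen}. Both forms of (b) are equivalent to controllability
of $[\hA,(\hB,\hC)]$ by (F2). Hence (iv)$\Leftrightarrow$(v).
\end{proof}

\section{Consequences for the Associated Systems}\label{sec:relations}

We have not used any controllability result for the SDE
\begin{equation}\label{eq:SDE}
dX=(AX+Bu+Cz)ds+z\,dW.
\end{equation}
The criteria of Peng \cite{peng} and Sun \cite{sun} for this equation come out as
special cases, as do the relations in \cite[Theorem 4.1]{syz}.

\begin{corollary}\label{cor:relations}
Let $0\les t<T<\infty$.
\begin{enumerate}[\rm(i)]
\item Exact controllability of \eqref{eq:SDE} on $[t,T]$ is equivalent to
$V=\R^n$, and also to condition {\rm(a)} of Theorem \ref{thm:positive}. It holds
whenever $[A,B]$ is controllable.
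\item If $t>0$, then \eqref{eq:system} is exactly controllable on $[t,T]$ if and
only if both \eqref{eq:SDE} and \eqref{eq:system} are exactly controllable on
$[0,T]$. This is also equivalent to exact controllability of \eqref{eq:SDE}
together with controllability of $[\hA,(\hB,\hC)]$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $\bar A$, $\bar B$, and $\bar C$ to be zero, which does not change $V$.
Then $U\subseteq V$ by the minimality of $U$. It follows that
$AU+\im B+CU\subseteq U$, so $U=V$ by the minimality of $V$. Corollary
\ref{cor:dichotomy} and Proposition \ref{prop:eigen} now give the equivalences.
The last assertion follows from (F2), since $V$ is $A$-invariant and contains
$\im B$.

(ii) By part (i), Corollary \ref{cor:dichotomy}, and Theorem \ref{thm:positive},
each of the three properties is equivalent to $U=V=\R^n$ for the original
coefficients.
\end{proof}

\begin{thebibliography}{99}
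\addtolength{\itemsep}{-0.6ex}

\bibitem{an-gao-wang}
M.~An, R.~Gao, and Y.~Wang,
\emph{Minimal norm control problems for linear mean-field control systems},
arXiv:2610.17825.

\bibitem{bqt}
R.~Buckdahn, M.~Quincampoix, and G.~Tessitore,
\emph{A characterization of approximately controllable linear stochastic
differential equations},
in Stochastic Partial Differential Equations and Applications VII,
Lect. Notes Pure Appl. Math. 245, Chapman \& Hall/CRC, 2006, pp.~53--60.

\bibitem{damm}
T.~Damm,
\emph{On detectability of stochastic systems},
Automatica, 43 (2007), pp.~928--933.

\bibitem{damm-redmann}
T.~Damm and M.~Redmann,
\emph{Complexity reduction of large-scale stochastic systems using linear
quadratic Gaussian balancing},
arXiv:2303.13460.

\bibitem{goreac}
D.~Goreac,
\emph{A Kalman-type condition for stochastic approximate controllability},
C. R. Math. Acad. Sci. Paris, 346 (2008), pp.~183--188.

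\bibitem{hautus}
M.~L.~J.~Hautus,
\emph{Controllability and observability conditions of linear autonomous systems},
Nederl. Akad. Wetensch. Proc. Ser. A, 72 (1969), pp.~443--448.

\bibitem{lu-wang}
Q.~L\"u and Y.~Wang,
\emph{A unified Kalman-type classification of controllability for linear
stochastic systems},
arXiv:2610.14975.

\bibitem{pp}
E.~Pardoux and S.~Peng,
\emph{Adapted solution of a backward stochastic differential equation},
Systems Control Lett., 14 (1990), pp.~55--61.

\bibitem{peng}
S.~Peng,
\emph{Backward stochastic differential equation and exact controllability of
stochastic control systems},
Prog. Nat. Sci., 4 (1994), pp.~274--284.

\bibitem{schaefer}
H.~H.~Schaefer,
\emph{Banach Lattices and Positive Operators},
Springer, 1974.

\bibitem{sv}
H.~Schneider and M.~Vidyasagar,
\emph{Cross-positive matrices},
SIAM J. Numer. Anal., 7 (1970), pp.~508--519.

\bibitem{sun}
J.~Sun,
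\emph{Hautus-type criteria for controllability and stabilizability of
backward-structured stochastic systems},
arXiv:2605.28242.

\bibitem{syz}
J.~Sun, L.~Yuan, and X.~Zuo,
\emph{Exact controllability of backward-structured mean-field SDEs: Hautus
criteria and initial-time dichotomy},
arXiv:2609.23072.

\bibitem{wonham}
W.~M.~Wonham,
\emph{Linear Multivariable Control: A Geometric Approach},
3rd ed., Springer, 1985.

\bibitem{yu}
Z.~Yu,
\emph{Controllability Gramian and Kalman rank condition for mean-field control
systems},
ESAIM Control Optim. Calc. Var., 27 (2021): 30.

\end{thebibliography}

\end{document}
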